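# Rarest-First with Probabilistic-Mode-Suppression: Multi-Swarm Stability and a Near-Linear Bound on the Average Sojourn Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Moharrami and Subramanian introduced the piece-selection policy RFwPMS for BitTorrent-like networks whose users leave on completing their files. They proved it stable when its suppression rule includes a term counting the copies held by other swarms, and conjectured that this term is unnecessary. They bounded the mean sojourn time only for a single swarm, by $O(K^6)$ for a file of $K$ pieces. We prove their conjecture in their model, in which every file has at least two pieces and peers use soft tit-for-tat or optimistic unchoking. For any number of swarms and any pattern of cooperation, we then show that the steady-state sojourn time, averaged over all arriving peers, is $O(K_{\rm tot}\log K_{\rm tot})$, where $K_{\rm tot}$ is the sum of the file sizes. The constant depends on the contact rates and the suppression parameters, but not on the arrival rates. For swarms that do not cooperate, no state-dependent piece-selection rule admits an arrival-rate-independent bound of order below $K_{\rm tot}$.

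**Index Terms:** P2P file-sharing, rarest-first, mode-suppression, stability, scalability, rate conservation.

## I. Introduction

Suppose that a seed distributes a file, cut into pieces, to a stream of peers who contact one another at random. Every peer brings its own upload capacity, so one hopes that download times stay bounded as demand grows. Hajek and Zhu [2] showed that this hope can fail when peers leave as soon as they finish. If every useful contact transfers a piece and peers arrive faster than the seed uploads, then one piece becomes scarce and the population diverges.

RFwPMS [1] avoids this by combining rarest-first with occasional refusal to transfer the most common pieces. It applies to networks with several swarms, each interested in its own file. The analysis in [1] leaves three questions:

- Is the policy stable if each swarm uses only its own piece counts?
- With several swarms, is the mean sojourn time bounded independently of the arrival rates?
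- Can the degree-six dependence on the file size be brought close to the linear growth seen in simulations?

We answer all three affirmatively. For the third, a logarithmic gap remains.

### A. Related Work

- Zhu and Hajek [3] obtain stability for all arrival rates when finished peers stay to upload one more piece on average. Massoulié and Vojnović [4] study large-population limits in which peers arrive holding a piece.
- Norros, Reittu and Eirola [5], Oğuz, Anantharam and Norros [6], and Bilgen and Wagner [7] propose stabilizing rules for one swarm of peers who arrive empty and leave on completion.
- Reddyvari, Parag and Shakkottai [8] prove that mode-suppression and its threshold version are stable for one swarm, with a sojourn-time bound independent of the arrival rate.
- Zhou, Ioannidis and Massoulié [9] and Zhu, Ioannidis, Hegde and Massoulié [10] study how sharing across swarms enlarges the stability region.
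- The closest work is that of Khan, Moharrami and Subramanian [1], from which we take the model and the policy. Their Theorem 1 gives stability when certain exponents $\alpha_W$ are positive. Their Conjecture 1 asserts that zero is allowed, which they verify for swarms without allies. Their Theorem 4 treats one swarm and assumes that empty peers are always served in tit-for-tat contacts. It gives a mean sojourn time of $O(K^3)$ at low load, and otherwise $O(K^6)$ with suppression parameter $\beta=O(K^{-3})$.

### B. Contributions

In the model of Section II, we prove the following.

a) RFwPMS is stable for all arrival rates whenever the probability of transferring a most common piece decays exponentially in the swarm's own mismatch (Theorem 1). This proves Conjecture 1 of [1].

b) For fixed contact rates and bounded $\beta_W$, the sojourn time averaged over all peers is $O(K_{\rm tot}\log K_{\rm tot})$, uniformly in the arrival rates (Theorem 2). This settles the multi-swarm scalability problem of [1]. For one swarm, it replaces $K^6$ by $K\log K$ and removes the assumption on empty peers.

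c) For non-cooperating swarms, every state-dependent rule obeys a lower bound showing that the uniform bound in b) is optimal up to the logarithm (Proposition 1).

### C. Organization

Section II describes the model, and Section III proves stability. Section IV discusses consequences, gives the lower bound and states the scalability theorem, which Section V proves. Section VI concludes. The longer drift computations are in the appendices.

### D. Notation

Logarithms are natural, and $H(k)=\sum_{j=1}^k1/j$ with $H(0)=0$. We write $\mathbb E[f;\mathcal E]$ for $\mathbb E[f\mathbf 1_{\mathcal E}]$. The letter $C$ denotes positive constants that depend only on the ratio $\xi$ defined in (3) and may change from line to line.

## II. System Model

### A. Key Model Assumptions

There is a finite family $\mathcal W$ of $J$ files, which may overlap. File $W$ has $K_W\ge2$ pieces, and $K_{\rm tot}=\sum_WK_W$. Peers of swarm $W$ arrive empty in a Poisson stream of rate $\lambda_W>0$ and leave on collecting all of $W$. The streams are independent, and $|\boldsymbol\lambda|=\sum_W\lambda_W$.

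A swarm-$W$ peer may also store extra pieces outside $W$. It uploads only to the swarms in an ally set $\mathcal W_W\ni W$. A permanent seed holds all of the finitely many pieces and uploads to everyone.

### B. State Description

The state records the number of peers with each swarm identity and cache. Let $N$ be the total population, excluding the seed, and $n_W$ the population of swarm $W$. Ratios with denominator $N$ are zero when $N=0$.

We usually fix one swarm and drop the subscript $W$. For $i\in W$, let $c_i$ be the number of its peers holding $i$, and let $y_i=n-c_i$ be the number lacking $i$. Taking extrema over $i\in W$, define the *mismatches*
$$m_i=c_{\max}-c_i=y_i-y_{\min},\qquad m=c_{\max}-c_{\min}.$$
Every peer lacks a piece, so $y_{\max}\ge n/K$.

### C. Peer-Contact Policy

Let $L\ge1$ and $Y_{opt}\in\{0,1\}$. Each peer has $L-Y_{opt}$ tit-for-tat links of rate $\mu$ and $Y_{opt}$ unchoke links of rate $\hat\mu$. The seed has $L$ unchoke links of rate $U$. Links ring as independent Poisson processes, and each ring contacts a uniformly chosen other peer.

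On an unchoke link, the initiator *pushes* to the contacted peer. On a tit-for-tat link, each side pushes if the other offers a piece of its file that it lacks, and otherwise pushes with probability $p$. A push outside the ally set transfers nothing. Put
$$\Delta_t=2(L-Y_{opt})\mu t+Y_{opt}\hat\mu .$$
As in [1], we assume throughout that $U>0$ and $\Delta_p>0$.

### D. Piece-Selection Policy

A piece $i\in W$ is *rare* if $m_i>0$ or $m=0$. In a push to a swarm-$W$ peer, consider the pieces of $W$ that the sender holds and the recipient lacks.

a) If one of them is rare, a piece of least count among them is transferred, with ties broken uniformly.

b) If there are such pieces but none is rare, one of them, $i$, is drawn uniformly and transferred with probability $\zeta^{(i)}_W$.

c) If no piece of $W$ is transferred, an extra piece may be transferred by any state-dependent rule.

The sharing factor in [1] is
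$$\zeta_W^{(i)}=\exp\Big(-\frac{m+(d_W^{(i)})^{\alpha_W}}{\beta_WK_W}\Big),\tag{1}$$
or zero if $\beta_W=0$. Here $d_W^{(i)}$ counts the copies of $i$ in the other swarms that upload to $W$. We allow $\zeta_W^{(i)}\in[0,1]$ to be any function of the state such that
$$\zeta_W^{(i)}\le e^{1-m/\theta_W}\tag{2}$$
for a constant $\theta_W\ge1$. The factor (1) satisfies (2) with $\theta_W=1+\beta_WK_W$, for every $\alpha_W\ge0$.

### E. Process Description and Bounds on Transition Rates

The seed can always deliver a piece of least count, so the empty state is reachable from every state. Following [1, Sec. IV-C], we take the state space to be the states reachable from the empty state. The chain is then irreducible. It is non-explosive because each peer receives boundedly many pieces.

Choose the unit of time so that $\min\{LU,\Delta_p\}=1$, and put
$$\xi=\frac{\max\{LU,2\Delta_1\}}{\min\{LU,\Delta_p\}}.\tag{3}$$

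For the fixed swarm, a *download* is the receipt of a piece of $W$ by one of its peers. An *uploader* is the seed or a peer whose ally set contains $W$. Let $\rho_v$ be the download rate of peer $v$. The model has three properties that we use repeatedly.

- **(P1)** Each uploader other than $v$ pushes to $v$ at a rate in $[1/N,\xi/N]$. Indeed, this rate is $LU/N$ for the seed and lies in $[\Delta_p/(N-1),\Delta_1/(N-1)]$ for a peer. In particular, $\rho_v\le\xi$.
- **(P2)** If the sender holds a rare piece $i$ that the recipient lacks, the push delivers a piece $k$ with $c_k\le c_i$. Pieces of count $c_{\min}$ are always rare.
- **(P3)** A transition contains at most two downloads. Two downloads form an exchange, in which each peer already held the piece that the other receives. Both choices use the state before the contact.

We distinguish transitions by the peers and pieces involved, and use primes for values after a transition. For the fixed swarm, define:

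- $\mathsf A$, the indicator of an arrival, and $\mathsf X$, the number of departures;
- $\mathsf D_i$, the indicator that $i$ is downloaded, and $\mathsf D=\sum_i\mathsf D_i$;
- $\mathsf M$, the indicator that a piece of count $c_{\max}$ is downloaded;
- $\mathsf R$, the indicator that $y_{\max}$ decreases.

Whether or not a peer departs,
$$y_i'=y_i+\mathsf A-\mathsf D_i,\quad y_{\min}'=y_{\min}+\mathsf A-\mathsf M,\quad m_i'=m_i+\mathsf M-\mathsf D_i,\quad m'=m+\mathsf M-\mathsf R.\tag{4}$$
For a function $g$ of a transition, $q(g)$ is the sum of $g$ over the transitions out of the current state, weighted by their rates. The drift of a state function $F$ is $QF=q(F'-F)$.

## III. Stability of RFwPMS in the Multi-Swarm

**Theorem 1.** *Suppose that $U>0$, $\Delta_p>0$, and every swarm has $K_W\ge2$ and satisfies (2). For all ally sets and all arrival rates, the network is positive recurrent and its stationary mean population is finite.*

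*Remark.* Taking $\alpha_W=0$ in (1) for any collection of swarms proves Conjecture 1 of [1].

The proof rests on two ideas.

- We first study the *capped network*, which rejects arrivals while $N\ge N^*$. It is finite, so it has a stationary law. We bound its mean population independently of $N^*$.
- We estimate $\mathbb E[n^2/N]$ separately where the mismatch is large, where all pieces are scarce, and where all pieces are plentiful. These regimes parallel those in [1] and [8]. Here each has its own test function, whose increases are paid for by flows of known mean.

*Intuition.* The obstacle in [1] is that other swarms may hold arbitrarily many copies of a most common piece. However, they can push to swarm $W$ at total rate at most $\xi n$. Under (2), such pieces are therefore downloaded at a mismatch whose mean is only logarithmic in the mean population.

### A. Flow Balance

In Lemmas 1–4, $\mathbb E$ refers to the stationary law of a capped network, or to a stationary law of the uncapped network with finite mean population. Write $\bar n=\mathbb En$, $\bar N=\mathbb EN$ and $\langle g\rangle=\mathbb E\,q(g)$. Put
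$$\Lambda=K\theta\,(e+\bar N/\lambda),\qquad \ell=\log\Lambda\ge1.\tag{5}$$
If $f\ge0$ vanishes at the empty state, the Cauchy–Schwarz inequality gives
$$(\mathbb Ef)^2\le\bar N\,\mathbb E[f^2/N].\tag{6}$$

The first lemma is a form of the standard rate conservation law [11].

**Lemma 1 (Balance).** *Every real state function $F$ satisfies $\langle(F'-F)^+\rangle=\langle(F'-F)^-\rangle$. If these are finite, then $\mathbb E[QF]=0$. Moreover, if $F'-F\le g_1-g_2$ with $g_1,g_2\ge0$, then $\langle g_2\rangle\le\langle g_1\rangle$.*

*Proof.* The total jump rate is at most $|\boldsymbol\lambda|+\xi N$, which has finite mean. Hence the stationary flows into and out of $\{F\le t\}$ are equal. Integrating over $t$ gives the identity, and the second claim follows. For the last claim, assume $\langle g_1\rangle<\infty$. Then $\langle F'-F\rangle=0$, and $g_2\le g_1-(F'-F)$. ∎

**Lemma 2 (Basic Flows).**

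- *(a) $\langle\mathsf A\rangle,\langle\mathsf X\rangle,\langle\mathsf M\rangle\le\lambda$ and $\langle\mathsf D\rangle\le K\lambda$, with equality in the uncapped network.*
- *(b) $\langle n'\mathsf X\rangle\le\lambda\bar n$, $\ \langle n\mathsf X\rangle\le\lambda(\bar n+2)$, and $\langle(y_{\min}-1)\mathsf M\rangle\le\lambda\,\mathbb Ey_{\min}$.*
- *(c) $\langle n\mathsf D\rangle\le K\lambda(2\bar n+1)$.*
- *(d) $\langle(m+1)\mathsf M\rangle\le C\lambda\theta\ell$.*
- *(e) $\mathbb E[(1+c_{\min})y_{\max}/N]\le K\lambda$.*
- *(f) Let $n_\emptyset$ count the peers of the swarm holding no piece of $W$. In the uncapped network, $\mathbb P(n_\emptyset\le\lambda/(4\xi))\le4\cdot2^{-\lambda/(4\xi)}$.*

*Proof.* For (a), apply Lemma 1 to $n$, $y_{\min}$ and $\sum_iy_i$. For (b), apply it to $\binom n2$ and $\binom{y_{\min}}2$, and use $n\le n'+2$. For (c), apply it to $n\sum_iy_i$. This rises by at most $K(2n+1)$ at an arrival and otherwise falls by at least $n\mathsf D$.

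For (d), (P1) and (2) give
$$q(\mathsf M)\le\xi n\,e^{1-m/\theta},\tag{7}$$
including when $m=0$. Since $m/\theta\le\ell+e^{m/\theta}/\Lambda$, we get
$$\langle m\mathsf M\rangle\le\theta(\lambda\ell+e\xi\bar n/\Lambda)\le\theta\lambda(\ell+e\xi).$$

For (e), fix a piece of least count. At least $1+c_{\min}$ uploaders hold it, and $y_{\max}$ peers lack it. By (P1) and (P2), $q(\mathsf D)\ge(1+c_{\min})y_{\max}/N$.

For (f), (P3) shows that $n_\emptyset$ moves by unit steps. Balancing the flows between consecutive values gives
$$\lambda\,\mathbb P(n_\emptyset=k)\le\xi(k+1)\,\mathbb P(n_\emptyset=k+1).$$
Thus these probabilities at least double at each step up to $\lfloor\lambda/(2\xi)\rfloor$. Summing the geometric series proves the claim. ∎

### B. Large Mismatch and Scarce Pieces

Let $\mathcal P=\{c_{\max}\le n/4\}$. The next two lemmas are proved in Appendices A and B.

**Lemma 3 (Mismatch).** $\ \mathbb E[m^2/N]\le C\lambda(K+\theta)\ell$.

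**Lemma 4 (Scarce Pieces).** *For every $h\ge1$,*

- *(a) $\mathbb E[n^2/N;\ \mathcal P,\ 1+c_{\min}\ge h]\le CK\lambda\log(e+\bar n/h)$;*
- *(b) $\mathbb E[n^2/N;\ \mathcal P,\ n\ge4K^2(\bar n+1)^2]\le CK\lambda$.*

Outside $\mathcal P$, either $m>n/8$ or $c_{\min}>n/8$. Hence, for every $\eta>0$,
$$n^2\mathbf 1\{y_{\max}\ge\eta n\}\le n^2\mathbf 1_{\mathcal P}+64m^2+8c_{\min}y_{\max}/\eta .$$
Lemmas 2(e) and 3 now give
$$\mathbb E[n^2/N;\ y_{\max}\ge\eta n]\le\mathbb E[n^2/N;\mathcal P]+C\lambda(K+\theta)\ell+8K\lambda/\eta.\tag{8}$$

### C. Proof of Theorem 1

Consider a capped network. Apply (8) with $\eta=1/K$, so that the restriction on $y_{\max}$ always holds, and apply Lemma 4(a) with $h=1$. Since $N^2\le J\sum_Wn_W^2$,
$$\bar N\le J\sum_W\mathbb E[n_W^2/N]\le B\log(e+\bar N),$$
where $B$ depends on the model parameters but not on $N^*$. Thus $\bar N$ is bounded uniformly in $N^*$.

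The stationary laws are therefore tight. Along a subsequence $N^*\to\infty$, they converge to a probability law $\pi$ with finite mean population. Each balance equation involves finitely many states and is unaffected by a large enough cap, so $\pi Q=0$. An irreducible, non-explosive chain with a probability solution of $\pi Q=0$ is positive recurrent, with stationary law $\pi$ [12, Sec. 3.5]. ∎

## IV. Discussion

### A. Choice of the Sharing Factor

Theorem 1 permits $\zeta_W^{(i)}=e^{-m/(\beta_WK_W)}$, so no swarm needs the piece counts of another. It also permits a hard threshold $\zeta_W^{(i)}=\mathbf 1\{m<\theta_W\}$, and the factor proposed for flash crowds in [1, Sec. VI-D]. Our proofs do use rarest-first among the rare pieces, so they do not cover the random choice made in [8].

### B. Selfish Swarms

Swarms are *selfish* if $\mathcal W_W=\{W\}$ for every $W$. This case limits what a general delay bound can say.

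**Proposition 1.** *Consider selfish swarms under any state-dependent rule that transfers at most one piece per push. If the network is stationary with $\bar N<\infty$, then*
$$2\bar N+J\ge\frac1\xi\Big(\sum_W\sqrt{\lambda_WK_W}\Big)^2.\tag{9}$$
*Moreover, if $V\ne W$ and $\lambda_V\to\infty$ with $\lambda_W$ fixed, then $\bar n_W\to\infty$.*

*Proof.* Lemma 1 and Lemma 2(a), (c), (f) do not use the selection rule. Each peer can be served by only $n$ uploaders, so $q(\mathsf D)\le\xi n^2/N$. By Cauchy–Schwarz,
$$(K\lambda)^2=\langle\mathsf D\rangle^2\le\langle n\mathsf D\rangle\langle\mathsf D/n\rangle\le K\lambda(2\bar n+1)\,\xi\,\mathbb E[n/N].\tag{10}$$
Rearranging and summing over swarms gives $\sum_W\lambda_WK_W/(2\bar n_W+1)\le\xi$. A second use of Cauchy–Schwarz gives (9).

Lemma 2(f), applied to swarm $V$, gives
$$\mathbb E[n_W/N]\le4\xi\bar n_W/\lambda_V+4\cdot2^{-\lambda_V/(4\xi)}.$$
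If $\bar n_W$ stayed bounded along a sequence with $\lambda_V\to\infty$, this would contradict (10). ∎

### C. Scalability

By Little's law, the mean sojourn time in swarm $W$ is $T_W=\bar n_W/\lambda_W$. The mean over all arriving peers is $T=\bar N/|\boldsymbol\lambda|$. Proposition 1 shows that an individual $T_W$ need not be bounded uniformly in the arrival rates. The average $T$ always is.

**Theorem 2.** *Under the assumptions of Theorem 1, put*
$$\kappa_W=K_W+\theta_W,\qquad\kappa=\sum_W\kappa_W,\qquad\sigma_W=\log(\kappa|\boldsymbol\lambda|/\lambda_W).$$
*For all ally sets and all arrival rates, in the time unit of Section II-E,*
$$T\le C\kappa\log\kappa,\tag{11}$$
$$T_W\le C\sqrt{\frac{\kappa_W\sigma_W}{\lambda_W}}\ \sum_V\sqrt{\lambda_V\kappa_V\sigma_V}.\tag{12}$$
*The constant $C$ depends only on $\xi$.*

For the factor (1), $\kappa_W\le(2+\beta_W)K_W$. With bounded $\beta_W$, (11) therefore reads
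$$T=O(K_{\rm tot}\log K_{\rm tot}).$$
For comparison, take selfish swarms with $\lambda_W$ proportional to $K_W$. Then (9) gives $T\ge K_{\rm tot}/(2\xi)-J/(2|\boldsymbol\lambda|)$ under every state-dependent rule.

## V. Scalability of RFwPMS in the Multi-Swarm

By Theorem 1, Lemmas 1–4 apply to the uncapped network, which we consider from now on. The stability proof made two wasteful choices. Taking $h=1$ costs a factor $\log\lambda$ at high load, and taking $\eta=1/K$ costs a factor $K$. The next two lemmas address these losses.

### A. Scarce Pieces at All Loads

**Lemma 5.** $\ \mathbb E[n^2/N;\mathcal P]\le CK\lambda\ell$.

*Intuition.* At high load, every piece has at least a constant times $\lambda/K^2$ copies with overwhelming probability. Lemma 4(a) can then be used with $h$ of this order. The proof is in Appendix C.

### B. The Endgame

**Lemma 6.** *Let $\delta=1/(24\xi H(K))$ and $\mathcal E=\{y_{\max}>\delta n/2\}$. Then $\bar n\le10\,\mathbb E[n;\mathcal E]$.*

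*Intuition.* A newcomer lacks everything that an older peer $w$ lacks. For $y_{\max}$ to stay small, newcomers must acquire those pieces quickly. But an uploader that can give a newcomer a rare piece missing from $w$ can also serve $w$. So $w$ must progress too.

*Proof.* Let $M_v\subseteq W$ be the set of pieces that peer $v$ lacks, and let $j_v=|M_v|$. For peers $v\ne w$ of the swarm, put $o_{vw}=|M_v\cap M_w|/j_w\in[0,1]$. Define
$$\Psi_w=\max\Big\{\sum_{v\ne w}t_vo_{vw}:\ 0\le t_v\le1,\ \sum_{v\ne w}t_v\le\delta(n-1)\Big\},\qquad\Psi=\sum_w\Psi_w.$$
In each state, fix maximizers $(t_{vw})_v$. Note that $\Psi_w\le\delta(n-1)$ and $\Psi_w\le j_w^{-1}\sum_{i\in M_w}y_i\le y_{\max}$.

*Arrivals.* An arrival decreases no $\Psi_w$. Suppose that $n\ge1$ and the state is in $\mathcal E^c$. Then $\delta n\ge2$. Multiply the old weights by $1-1/(\delta n)$, and give weight one to the newcomer, whose overlap with $w$ is one. These weights are feasible, so
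$$\Psi_w'\ge\Psi_w+1-\Psi_w/(\delta n)\ge\Psi_w+\tfrac12.$$
Thus an arrival raises $\Psi$ by at least $(n/2)\mathbf 1_{\mathcal E^c}$.

*Downloads.* Let $\mathsf I_w$ indicate that $w$ downloads, and let $\mathsf I_{vw}$ indicate that $v$ downloads a piece of $M_w$. If $w$ stays, then
$$o'_{vw}\ge o_{vw}-(\mathsf I_w+\mathsf I_{vw})/j_w,$$
where $o'_{vw}=0$ for a departing $v$. For $n\ge2$, multiplying the surviving weights by $(n'-1)/(n-1)$ restores feasibility at a cost of at most $\delta\mathsf X$. If $w$ departs, then $j_w=1$ and the loss is at most $\delta(n-1)$. Hence
$$\Psi-\Psi'\le\sum_w\frac1{j_w}\Big(\delta(n-1)\mathsf I_w+\sum_{v\ne w}t_{vw}\mathsf I_{vw}\Big)+\delta n'\mathsf X.\tag{13}$$
This also holds for $n=1$, when $\Psi=0$.

By (P1) and (P2), $v$ downloads rare pieces of $M_w$ at rate at most $\xi\rho_w$. A non-rare download contributes at most $y_{\min}-1$ to the double sum in (13), and a transition contains at most $2\mathsf M$ such downloads. Lemma 1 applied to $-\Psi$, together with Lemma 2(b), gives
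$$\frac\lambda2\,\mathbb E[n;\mathcal E^c]\le(1+\xi)\delta\,\mathbb E\Big[(n-1)\sum_w\frac{\rho_w}{j_w}\Big]+2\lambda\,\mathbb Ey_{\min}+\delta\lambda\bar n.$$

To bound the first expectation on the right, consider $(n-1)\sum_wH(j_w)$. It rises by at most $2nH(K)$ at an arrival, and otherwise falls by at least $(n-1)\sum_w\mathsf I_w/j_w$. By Lemma 1, that expectation is at most $2\lambda\bar nH(K)$. Also, $\mathbb Ey_{\min}\le\mathbb E[n;\mathcal E]+\delta\bar n/2$. Therefore
$$\mathbb E[n;\mathcal E^c]\le4\,\mathbb E[n;\mathcal E]+\big(4(1+\xi)H(K)+4\big)\delta\bar n\le4\,\mathbb E[n;\mathcal E]+\bar n/2.$$
Adding $\mathbb E[n;\mathcal E]$ to both sides proves the lemma. ∎

### C. Proof of Theorem 2

Combine Lemma 6, inequality (6), inequality (8) with $\eta=\delta/2$, and Lemma 5. Since $H(K)\le C\ell$, every swarm satisfies
$$\bar n_W^2\le C\bar N\lambda_W\kappa_W\ell_W.\tag{14}$$
Taking square roots and summing gives
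$$\bar N\le C\Big(\sum_W\sqrt{\lambda_W\kappa_W\ell_W}\Big)^2\le C\kappa\sum_W\lambda_W\ell_W.\tag{15}$$
By (5), concavity of the logarithm, and $J\le\kappa$,
$$\sum_W\frac{\lambda_W}{|\boldsymbol\lambda|}\ell_W\le2\log\kappa+\log(e+JT)\le3\log\kappa+\log(e+T).$$
Thus $T\le C_1\kappa\,(3\log\kappa+\log(e+T))$ for some $C_1=C_1(\xi)\ge1$. Substitute
$$\log(e+T)\le\log(2C_1\kappa)+\frac{e+T}{2C_1\kappa}$$
and absorb the finite quantity $T/2$ into the left side. This proves (11).

Finally, (5) and (11) give $\ell_W\le C\sigma_W$. Inserting the first inequality of (15) into (14) proves (12). ∎

## VI. Conclusions

In the model of [1], RFwPMS is stable without any cross-swarm term in its sharing factor. For fixed contact rates and bounded $\beta_W$, its average sojourn time is $O(K_{\rm tot}\log K_{\rm tot})$ at all arrival rates. For selfish swarms, this uniform bound is optimal up to the logarithm. We have not proved the exactly linear growth suggested by the simulations in [1], and that question remains open.

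## Appendix A: Proof of Lemma 3

*Two further flows.* Put $\mathsf B=\sum_i\mathsf D_iH(m_i)$. By (4), the increment of $m(m+1)/2$ is at most $(m+1)\mathsf M-m\mathsf R$. Similarly, the increment of $\sum_i\sum_{k\le m_i}H(k)$ is at most $KH(m+1)\mathsf M-\mathsf B$. We also have
$$H(m+1)\le\log(\theta\ell)+\frac{m+1}{\theta\ell},\qquad\log(\theta\ell)\le2\ell.$$
Lemmas 1 and 2(a), (d) therefore give
$$\langle m\mathsf R\rangle\le C\lambda\theta\ell,\qquad\langle\mathsf B\rangle\le CK\lambda\ell.\tag{A.1}$$

*The test function.* For $s\ge1$, let $A_s=\{i\in W:m_i\ge s\}$. For $A\subseteq W$, let $Z(A)$ count the peers of the swarm that hold some, but not all, pieces of $A$. Define
$$\Phi_s(z)=\big(H(\lceil s/(8\xi)\rceil)-H(z)\big)^+,\qquad F=\sum_{s=1}^m\Phi_s(Z(A_s)).$$
Then $0\le\Phi_s\le H(s)$ and $\Phi_{s+1}\le\Phi_s+1$.

By (4), $m'\le m+\mathsf M$. Also, $A'_{s+\mathsf M}=A_s$ unless a piece with $m_i=s$ is downloaded. When $\mathsf M=1$, the new term of index one is at most one. Consequently,
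$$F'-F\le\sum_{s=1}^mG_s+\mathsf B+(m+1)\mathsf M,\qquad G_s=\Phi_s(Z'(A_s))-\Phi_s(Z(A_s)).\tag{A.2}$$
In $G_s$, the set $A_s$ is held at its value before the transition.

*Drift of one term.* Fix $s\le m$, and put $r_s=q(\sum_{i\in A_s}\mathsf D_i)$. We claim that
$$q(G_s)\le-\frac s{2N}+\frac{28\xi r_s}s+q(\mathsf R).\tag{A.3}$$

If $|A_s|=1$, then $G_s=0$ and the piece of least count is unique. The seed alone gives $q(\mathsf R)\ge y_{\max}/N\ge s/N$, which proves (A.3).

Now suppose $|A_s|\ge2$, and write $z=Z(A_s)$. All pieces of $A_s$ are rare, and each is lacked by at least $s$ peers. By (P2), a push offering a missing piece of $A_s$ delivers a piece of $A_s$.

The count $z$ rises when a peer obtains its first piece of $A_s$. By (P3), no other change of $z$ accompanies such a rise. The count falls only when peers complete $A_s$. Each completion raises $\Phi_s$ by at most $3/(z+1)$, even when two occur together. There are two cases.

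*Case 1: $z<s/(8\xi)$.* Let $u\ge1+z$ be the number of uploaders holding a piece of $A_s$. At least $s-z$ peers hold none, so rises occur at rate at least $(s-z)u/N$. Completions occur at rate at most $\xi zu/N$. Each rise lowers $\Phi_s$ by $1/(z+1)$. Thus
$$q(G_s)\le\frac{u\,(-(s-z)+3\xi z)}{N(z+1)}\le-\frac s{2N}.$$

*Case 2: $z\ge s/(8\xi)$.* Here $q(G_s)\le3r_s/(z+1)\le24\xi r_s/s$. Each of the $z$ peers can deliver a piece of $A_s$ to at least $s$ others. Hence $r_s\ge zs/N\ge s^2/(8\xi N)$, that is, $s/(2N)\le4\xi r_s/s$. This completes the proof of (A.3).

*Conclusion.* Since $\sum_sr_s/s=q(\mathsf B)$, inequalities (A.2) and (A.3) give
$$QF\le-\frac{m^2}{4N}+(28\xi+1)\,q(\mathsf B)+q(m\mathsf R)+q((m+1)\mathsf M).$$
Completions occur at rate at most $\xi z$, so $q(G_s^+)\le3\xi$. As $m\le n$, (A.2) shows that $\langle(F'-F)^+\rangle<\infty$. Hence $\mathbb E[QF]=0$, and the lemma follows from (A.1) and Lemma 2(d). ∎

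## Appendix B: Proof of Lemma 4

*The test function.* Fix $h\ge1$ and $n_0\ge0$. Put $\gamma=\log(e+\bar n/h)$ and $k_0=\lceil K/2\rceil$. We discount the copies held by peers who are close to leaving, using the weights
$$\phi(k)=\exp\Big(-\gamma\,\frac{(k-k_0)^+}{K-k_0}\Big)\quad(0\le k<K),\qquad\phi(K)=0.$$
Since $K-k_0\ge K/3$,
$$0\le\phi(k)-\phi(k+1)\le\frac{3\gamma}K\phi(k)+e^{-\gamma}\mathbf 1\{k=K-1\}.\tag{B.1}$$

Let $k_v$ be the number of pieces of $W$ held by $v$. Let $a_i\le c_i$ be the sum of $\phi(k_v)$ over the peers of the swarm holding $i$. Define
$$\omega=(n-2c_{\max}-n_0)^+,\qquad f(\omega,a)=\omega\log\Big(1+\frac\omega{h+a}\Big),\qquad F=\sum_if(\omega,a_i).$$
The function $f$ is convex in $a$, and
$$0\le\partial_\omega f\le1+\log(1+\omega/h),\qquad-\partial_af=\frac{\omega^2}{(h+a)(h+a+\omega)}\le\frac\omega{h+a}.$$

*Potential changes.* Since $n-2c_{\max}=2y_{\min}-n$, (4) gives $\omega'\le\omega+\mathsf A+\mathsf X$. Also, $\omega'\le(n+1-n_0)^+$.

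Let $g_i$ indicate that $i$ is downloaded by a peer with $k_v<k_0$. Such a peer stays and keeps weight one. Let $l_i$ be the sum of $\phi(k_v)-\phi(k_v+1)$ over the downloading peers that already hold $i$. Then
$$a_i'\ge a_i-l_i+g_i,\qquad l_i\le\min\{2,a_i\}.$$
Because $h\ge1$, the second inequality gives $h+a_i-l_i\ge(h+a_i)/3$.

Write $\chi=\mathbf 1\{n+1>n_0\}$. The derivative bounds and convexity yield
$$F'-F\le2K\chi(\mathsf A+\mathsf X)\log\Big(e+\frac nh\Big)+\underbrace{\sum_i\frac{3\omega l_i}{h+a_i}}_{\text{loss}}-\underbrace{\sum_i\frac{g_i\,\omega^2}{(h+a_i+1)(h+a_i+1+\omega)}}_{\text{gain}}.\tag{B.2}$$

*The loss.* Put $\rho_{\max}=\max_v\rho_v$. By (B.1),
$$q(l_i)\le\frac{3\gamma}K\rho_{\max}a_i+e^{-\gamma}q(\mathsf X),$$
and so
$$q(\text{loss})\le9\gamma\omega\rho_{\max}+3Ke^{-\gamma}q(n\mathsf X)/h.$$
By Lemma 2(b), the mean of the last term is at most $3K\lambda(\bar n+2)/(eh+\bar n)\le3K\lambda$.

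If $\omega>0$, every piece is lacked by at least $n/2$ peers. Fix a peer $v$, and consider an uploader holding some piece of $W$.

- If it holds a rare piece, it contributes at most $\xi/N$ to $\rho_v$. It delivers pieces at total rate at least $n/(2N)$.
- Otherwise, let $\zeta$ be the largest sharing factor among its pieces. It contributes at most $\xi\zeta/N$ to $\rho_v$. It delivers non-rare pieces at total rate at least $n\zeta/(2KN)$.

Summing over uploaders gives
$$\omega\rho_{\max}\le2\xi\chi\,q(\mathsf D+2K\mathsf M).$$

*The gain.* Consider a state with $n\ge1$ in
$$\mathcal G=\mathcal P\cap\{1+c_{\min}\ge h,\ n\ge4n_0\}.$$
Then $\omega\ge n/4$. At most $Kc_{\max}/k_0\le n/2$ peers have $k_v\ge k_0$. So at least $n/4$ peers have $k_v<k_0$ and lack a fixed piece of least count. By (P1) and (P2), each of them downloads pieces of least count at rate at least $(1+c_{\min})/N$.

For such a piece $i$, we have $h+a_i+1\le2(1+c_{\min})\le10\omega$. Its term in the gain is therefore at least $\omega/(22(1+c_{\min}))$. Hence $q(\text{gain})\ge n^2/(352N)$ on $\mathcal G$.

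Applying Lemma 1 to (B.2), we obtain
$$\mathbb E[n^2/N;\mathcal G]\le CK\lambda+C\Big\langle\chi\big[\gamma(\mathsf D+K\mathsf M)+K(\mathsf A+\mathsf X)\log(e+n/h)\big]\Big\rangle.\tag{B.3}$$

*Proof of (a).* Take $n_0=0$. We have $\log(e+n/h)\le\gamma+(eh+n)/(eh+\bar n)$. Lemma 2(a), (b) gives
$$\langle(\mathsf A+\mathsf X)(eh+n)\rangle\le3\lambda(eh+\bar n).$$
The right side of (B.3) is thus at most $CK\lambda\gamma$.

*Proof of (b).* Take $h=1$ and $n_0=K^2(\bar n+1)^2$. The function $\log(e+x)/x$ is decreasing. So when $\chi=1$, both $\gamma$ and $\log(e+n)$ are at most
$$\frac{(n+1)\log(e+n_0)}{n_0}\le\frac{2(n+1)}{K(\bar n+1)}.$$
Since $\mathsf M,\mathsf X\le\mathsf D$, Lemma 2(a), (c) bounds the angle bracket in (B.3) by
$$\frac2{\bar n+1}\big\langle(n+1)(3\mathsf D+\mathsf A)\big\rangle\le14K\lambda.\qquad∎$$

## Appendix C: Proof of Lemma 5

Let $\lambda_0$ be a sufficiently large constant depending only on $\xi$.

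*Low load: $\lambda\le\max\{\lambda_0,\Lambda^4\}$.* Since $\bar n\le\lambda\Lambda$, we have $\log(e+\bar n)\le C\ell$. Lemma 4(a) with $h=1$ proves the claim.

*High load: $\lambda>\max\{\lambda_0,\Lambda^4\}$.* Now $K\theta\le\lambda^{1/4}$ and $\bar N\le\lambda^{5/4}$. Put
$$z_0=\frac\lambda{24\xi^2K},\qquad h=\Big\lfloor\frac{z_0}{4K}\Big\rfloor .$$
Our choice of $\lambda_0$ ensures that $h\ge1$ and $z_0\ge h/\theta\ge\sqrt\lambda/C$. Call a quantity *negligible* if it is at most $Ce^{-\sqrt\lambda/C}$. This property survives square roots and multiplication by a fixed power of $\lambda$.

*Step 1: $\mathbb P(m>h)$ is negligible.* By (4), the increment of $\sum_i(m_i-h)^+$ is at most
$$K\mathsf M\,\mathbf 1\{m\ge h\}-\sum_i\mathsf D_i\mathbf 1\{m_i>h\}.$$
When $m>h$, pieces of least count have $m_i>h$ and are downloaded at rate at least $1/N$. Lemma 1 and (7) give
$$\mathbb E[1/N;\ m>h]\le K\xi\bar n\,e^{1-h/\theta}.$$
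The claim follows from (6).

*Step 2: with $Z=n-n_\emptyset$, the probability $\mathbb P(Z\le z_0/2)$ is negligible.* Call the peers counted by $n_\emptyset$ *empty*. When there are any, let $\rho$ be their least download rate. The seed ensures that $\rho\ge1/N$.

An uploader holding a rare piece always succeeds with an empty recipient. An uploader holding only non-rare pieces succeeds with probability at least $1/K$ times its largest sharing factor. By (P1), every peer therefore has $\rho_v\le\xi K\rho$.

The count $Z$ rises at rate at least $n_\emptyset\rho$. By (P3), a rise never coincides with a departure. Each departure raises $2^{-Z}$ by at most $\frac32 2^{-Z}$, allowing for double departures. Thus
$$Q2^{-Z}\le2^{-Z}\big(\tfrac32q(\mathsf X)-\tfrac12n_\emptyset\rho\big),$$
where the last term is zero if $n_\emptyset=0$.

Let $\mathcal H=\{n_\emptyset>\lambda/(4\xi),\ Z\le z_0\}$. On $\mathcal H$, we have $q(\mathsf X)\le\xi KZ\rho\le n_\emptyset\rho/6$, so the drift is at most $-2^{-Z}/(4N)$. Elsewhere, it is at most $\frac32\xi Z2^{-Z}$. Lemmas 1 and 2(f) give
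$$\mathbb E[2^{-Z}/N;\mathcal H]\le6\xi\big(4\cdot2^{-\lambda/(4\xi)}+z_02^{-z_0}\big)\le Cz_02^{-z_0}.$$
Hence $\mathbb E[1/N;\mathcal H,\ Z\le z_0/2]\le Cz_02^{-z_0/2}$. The claim follows from (6) and Lemma 2(f).

*Step 3: conclusion.* If $1+c_{\min}<h$ and $m\le h$, then $Z\le Kc_{\max}\le2Kh\le z_0/2$. By Steps 1 and 2, $\mathbb P(1+c_{\min}<h)$ is therefore negligible. Cover $\mathcal P$ by three sets.

- Where $1+c_{\min}\ge h$, Lemma 4(a) bounds the contribution by $CK\lambda\ell$, because $\bar n/h\le CK^2\bar N/\lambda$.
- Where $n\ge4K^2(\bar n+1)^2$, Lemma 4(b) bounds it by $CK\lambda$.
- On the remainder, $n^2/N\le n$, so the contribution is at most $4K^2(\bar n+1)^2\,\mathbb P(1+c_{\min}<h)$. This is negligible, and hence at most $C\lambda$.

Adding the three bounds proves the lemma. ∎

## References

[1] N. Khan, M. Moharrami and V. Subramanian, "Rarest-first with probabilistic-mode-suppression (RFwPMS)," arXiv:2211.00213, 2022. Short version in *Proc. IEEE INFOCOM*, 2020, pp. 1153–1162.

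[2] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," arXiv:1002.3493, 2010.

[3] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system," arXiv:1110.2753, 2011.

[4] L. Massoulié and M. Vojnović, "Coupon replication systems," *IEEE/ACM Trans. Networking*, vol. 16, no. 3, 2008.

[5] I. Norros, H. Reittu and T. Eirola, "On the stability of two-chunk file-sharing systems," arXiv:0910.5577, 2009.

[6] B. Oğuz, V. Anantharam and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers," arXiv:1107.3166, 2011.

[7] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers," arXiv:1708.09087, 2017.

[8] V. Reddyvari, P. Parag and S. Shakkottai, "Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks," arXiv:1904.04191, 2019.

[9] X. Zhou, S. Ioannidis and L. Massoulié, "On the stability and optimality of universal swarms," in *Proc. ACM SIGMETRICS*, 2011.

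[10] J. Zhu, S. Ioannidis, N. Hegde and L. Massoulié, "Stable and scalable universal swarms," in *Proc. ACM PODC*, 2013.

[11] M. Miyazawa, "Rate conservation laws: A survey," *Queueing Systems*, vol. 15, 1994.

[12] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.
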